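\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\bd}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\td}{\overset{d}\to}
\newcommand{\rf}{\par\noindent\hangindent 25pt}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf\Large Limiting Distributions of Spectral Radii for Products of Real and Complex Isotropic Random Matrices}

\vspace{20pt}

{\small
\noindent{\bf Abstract.}
Let $\bd X=\bd U_0\bd A_1\bd U_1\cdots\bd A_m\bd U_m$, where the $\bd U_j$ are independent Haar orthogonal or Haar unitary $n\times n$ matrices, the $\bd A_j$ are deterministic and scaled so that $\Tr\bd A_j^*\bd A_j=n$, and $m$ may depend on $n$. Put $\delta_n^2=n^{-2}\sum_j\Tr(\bd A_j^*\bd A_j-\bd I)^2$. Assuming only that $n\delta_n\to\infty$, we find the limiting distributions of the logarithmic spectral radius of $\bd X$. The limit is Gumbel when $\delta_n\to0$ and normal when $\delta_n\to\infty$. When $\delta_n$ stays bounded away from $0$ and $\infty$, we describe all subsequential limits. In particular, the spectral radius in the real and in the complex single ring model has Gumbel fluctuations whenever the singular values are bounded and their empirical variance stays away from zero.

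\vspace{10pt}
\noindent{\bf Keywords:} spectral radius, single ring theorem, product ensemble, Gumbel distribution, universality
}

\section{Introduction}

Extreme eigenvalues are a central subject of random matrix theory. For Hermitian matrices their limit laws were first computed in Gaussian models (Tracy and Widom, 1994) and later shown to be universal (Soshnikov, 1999). For a non-Hermitian matrix the corresponding statistic is the spectral radius, the largest modulus of an eigenvalue.

Rider (2003) obtained a Gumbel limit for the spectral radius of the complex Ginibre ensemble, and Rider and Sinclair (2014) treated the real one. Jiang and Qi (2017) studied the spherical ensemble, truncated unitary matrices and products of $m$ complex Ginibre matrices. For these products they found a Gumbel law, an intermediate law or a log-normal law, according to the limit of $m/n$; see Ma and Meng (2026) for rates. Gui and Qi (2018) covered further truncations. For products of $m$ spherical matrices, Chang, Li and Qi (2018) found a different picture. There is no Gumbel phase, the limit for fixed $m$ is built from Gamma variables, and the log-normal law appears as soon as $m\to\infty$. In the complex case all these results rest on an explicit eigenvalue density, for which the moduli are distributed as a set of independent variables (Kostlan, 1992).

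Universality has been studied by replacing Gaussian entries with other independent entries. See Cipolloni, Erd\H os and Xu (2023) for a single complex matrix, and Chafa\"\i, Garc\'\i a-Zelada and Xu (2025) and Vianna (2026) for a ratio of two. The solvable ensembles above share another property. They are \emph{isotropic}: their laws are invariant under left and right multiplication by unitary, or orthogonal, matrices. Given the singular values of the factors, a product of $m$ independent isotropic matrices is distributed as
\begin{equation}\label{X}
\bd X=\bd U_0\bd A_1\bd U_1\bd A_2\cdots\bd A_m\bd U_m ,
\end{equation}
where the $\bd A_j$ are deterministic and the $\bd U_j$ are independent and Haar distributed.

For $m=1$, \eqref{X} is the model of the single ring theorem (Feinberg and Zee, 1997; Guionnet, Krishnapur and Zeitouni, 2011; Rudelson and Vershynin, 2014). Guionnet and Zeitouni (2012) proved, under regularity assumptions, that the spectral radius converges to the outer radius of the ring. Benaych-Georges (2015) gave deviation bounds, and Bao, Erd\H os and Schnelli (2019) proved a local law inside the ring. To our knowledge, the limiting distribution of the spectral radius has not been found for general singular values, even for $m=1$. For fixed $n$ and $m\to\infty$, see Reddy (2019).

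We study this question for real and complex matrices and every $m=m_n$. Singular values may be zero or unbounded, and they need not have a limiting distribution. We exclude only products that are very close to unitary. One parameter decides the type of the limit, which explains the difference between Ginibre and spherical products. Our starting point is the representation of the spectral radius as $\max_iV_i$ in Chang, Li and Qi (2018). Their variables $V_i$ have the law of the diagonal in the QR decomposition of the product. For \eqref{X} the diagonal entries are dependent, but they obey an exact permutation rule, which we use in place of independence.

Section~\ref{main} states the results, and Section~\ref{proofs} contains the proofs.

\section{Main Results}\label{main}

Let $\beta=1$ if all matrices in \eqref{X} are real and the $\bd U_j$ are Haar orthogonal, and let $\beta=2$ if the $\bd U_j$ are Haar unitary. Write $\theta=\beta/2$, and let $I(\cdot)$ denote an indicator. The number $m$ and the nonzero $n\times n$ matrices $\bd A_j$ may depend on $n\ge2$. Let $z_1,\dots,z_n$ be the eigenvalues of $\bd X$ and
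\[
M_n=\max_{1\le i\le n}|z_i| .
\]
Let $s_{j1}\ge\dots\ge s_{jn}$ be the singular values of $\bd A_j$. Rescaling $\bd A_j$ only rescales $M_n$, so we assume $\sum_is_{ji}^2=n$. Define
\[
c_{ji}=\frac{s_{ji}^2-1}{n},\qquad d_j^2=\sum_{i=1}^nc_{ji}^2,\qquad \delta_n^2=\sum_{j=1}^md_j^2 .
\]
Then $\sum_ic_{ji}=0$, $-1/n\le c_{ji}\le1/i$ and $d_j\le1$.

Let $\Xi=\sum_{j,i}c_{ji}E_{ji}$, where the $E_{ji}$ are independent standard exponential variables. For $\delta_n>0$, define $b_n>0$ and $a_n>\max_{j,i}c_{ji}$ as the unique solutions of
\begin{equation}\label{ab}
P(\Xi>b_n)=b_n,\qquad \sum_{j,i}\frac{c_{ji}}{1-c_{ji}/a_n}=b_n .
\end{equation}

\begin{theorem}\label{thm1}
Assume $\delta_n\to0$ and $n\delta_n\to\infty$. For $y\in\mathbb R$ let $N_n(y)$ be the number of $i$ with $\log|z_i|^2>b_n+a_ny$. Then $\theta N_n(y)$ converges in distribution to a Poisson variable with mean $\theta e^{-y}$. In particular,
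\[
P\Big(\frac{\log M_n^2-b_n}{a_n}\le y\Big)\to\exp(-\theta e^{-y}).
\]
\end{theorem}

\begin{corollary}\label{cor}
Assume in addition that $\max_{j,i}|c_{ji}|=o(\delta_n|\log\delta_n|^{-3/2})$, and put $\gamma_n=\log\delta_n^{-2}-2\log\log\delta_n^{-2}-\log(2\pi)$. Then
\[
P\Big(M_n\le1+\frac{\delta_n\sqrt{\gamma_n}}2+\frac{\delta_ny}{2\sqrt{\gamma_n}}\Big)\to\exp(-\theta e^{-y}).
\]
All the assumptions hold if $m=1$, $s_{11}$ is bounded, and $n\delta_n^2=n^{-1}\sum_is_{1i}^4-1$ is bounded away from zero.
\end{corollary}

We turn to bounded $\delta_n$. The law of $M_n$ does not depend on the order of the factors (see Section~\ref{proofs}), so we arrange that $d_1\ge d_2\ge\cdots$. Set $c_{ji}=0$ if $j>m$ or $i>n$. Every sequence with bounded $\delta_n$ has a subsequence along which
\begin{equation}\label{param}
c_{ji}\to\omega_{ji}\ge0\ \text{ for all }j,i\ge1,\qquad \delta_n^2\to\tau+\sum_{j,i\ge1}\omega_{ji}^2<\infty,
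\end{equation}
for some $\tau\ge0$. Put $\omega_{j0}=1-\sum_{i\ge1}\omega_{ji}\ge0$ and
\[
\bd K_j=\omega_{j0}\bd I+\sum_{i\ge1}\omega_{ji}\bd g_{ji}\bd g_{ji}^* .
\]
Here the $\bd g_{ji}$ are independent infinite vectors of i.i.d.\ standard real ($\beta=1$) or complex ($\beta=2$) normal variables. Such matrices appear in Olshanski and Vershik (1996).

For a positive semidefinite $\bd H$, let $\bd H_{[l]}$ be its upper left $l\times l$ corner and let $p_l(\bd H)=\min\{\bd w^*\bd H_{[l]}\bd w:w_l=1\}$. This equals $\det\bd H_{[l]}/\det\bd H_{[l-1]}$ when the denominator is nonzero. With further independent $N(0,1)$ variables $\eta_l$, define
\[
W_l=\sqrt{\tau/\theta}\,\eta_l-\tau\Big(l-1+\frac1\beta\Big)+\sum_{j\ge1}\log p_l(\bd K_j)\in[-\infty,\infty).
\]
Let $x_*=\sum_j\log\omega_{j0}$ if $\tau=0$, and $x_*=-\infty$ if $\tau>0$. Finally, for a sequence $y=(y_l)$ put
\begin{equation}\label{D}
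D_k(y;x)=\det\Big[I(y_u+y_v\le2x)\big(I(u<v)-I(y_u>x)\big)\Big].
\end{equation}
The rows are indexed by the odd $u\le k$ and the columns by the even $v\le k+1$. For odd $k$, $y_{k+1}$ is read as $-\infty$.

\begin{theorem}\label{thm2}
Assume \eqref{param} with $\lim\delta_n>0$. If $\beta=2$, then $\log M_n^2\td\sup_lW_l$. If $\beta=1$, then $\log M_n^2$ converges in distribution, and the limiting distribution function $F$ vanishes for $x<x_*$ and satisfies
\[
F(x)=\lim_{k\to\infty}\E D_{2k}(W;x)
\]
for all but countably many $x>x_*$.
\end{theorem}

\begin{theorem}\label{thm3}
Let $\mu_n$ and $\sigma_n^2$ be the mean and variance of $\log\|\bd X\bd e_1\|$, where $\bd e_1$ is the first coordinate vector. There is an absolute constant $C$ with the following properties. Whenever $\delta_n>0$, we have $\delta_n/C\le\sigma_n\le C\delta_n$, the laws of $M_n$ and $\|\bd X\bd e_1\|$ are within $C/\delta_n^2$ in total variation, and
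\[
\sup_y\Big|P\Big(\frac{\log M_n-\mu_n}{\sigma_n}\le y\Big)-\Phi(y)\Big|\le\frac C{\delta_n},
\]
where $\Phi$ is the standard normal distribution function.
\end{theorem}

\noindent{\bf Remark 1.} If $n\delta_n\to\infty$, every subsequence has a further subsequence for which one of the theorems gives the limit. We do not treat bounded $n\delta_n$, and Theorem~\ref{thm1} can fail there. Deleting $k$ rows and columns from a Haar unitary matrix, with $k$ fixed, gives $n\delta_n\to\sqrt k$ and a reversed Weibull limit (Gui and Qi, 2018). For $m=1$, the other condition $\delta_n\to0$ says just that $s_{11}=o(\sqrt n)$.

\vspace{8pt}
\noindent{\bf Remark 2.} With $\delta_n^2=1/n$, the constants in Corollary~\ref{cor} are those of Rider (2003) and Rider and Sinclair (2014). Thus $\delta_n^{-2}$ acts as an effective Ginibre dimension.

\vspace{8pt}
\noindent{\bf Remark 3.} If $\max_jd_j\to0$ in Theorem~\ref{thm2}, the $W_l$ are independent normal variables and the limit depends only on $\tau$ and $\beta$. For $\beta=2$ its distribution function is $\prod_{l\ge1}\Phi\big((x+\tau(l-\frac12))/\sqrt\tau\big)$, the intermediate law of Jiang and Qi (2017) up to location and scale. For $\beta=1$ the expectation can be taken entry by entry in \eqref{D}.

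\vspace{8pt}
\noindent{\bf Remark 4.} For random singular values the theorems apply conditionally, and the scaling of the $\bd A_j$ is then random. A Ginibre factor has $d_j^2\approx1/n$, so the transition occurs at $m\asymp n$. In a spherical factor a few singular values dominate and $d_j$ is of order one. This accounts for the two regimes of Chang, Li and Qi (2018).

\section{Proofs}\label{proofs}

We begin with notation and five lemmas, and then prove the results in order. We write $\delta=\delta_n$, $\|\cdot\|_p$ for the $L^p$ norm, and $\|\cdot\|$ for the Euclidean or Frobenius norm. Constants $c,C>0$ may change from line to line.

We may assume that all $\bd A_j$ are invertible. Indeed, for fixed $n$ the eigenvalues, the $c_{ji}$ and the constants $a_n,b_n$ are continuous in the $\bd A_j$, so a small enough perturbation for each $n$ does not affect the limits. The bounds of Theorem~\ref{thm3} pass to weak limits, and $\mu_n,\sigma_n$ are continuous by the moment bounds in its proof.

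Write $\bd X=\bd Q\bd R$, with $\bd Q$ unitary or orthogonal and $\bd R$ upper triangular with positive diagonal. Put
\[
Y_l=\log R_{ll}^2,\qquad S_k=Y_1+\dots+Y_k,\qquad \mathcal Y=\{Y_1,\dots,Y_n\}.
\]
Decomposing the factors one at a time from the right, as in Newman (1986), gives
\begin{equation}\label{add}
Y_l=\sum_{j=1}^m\log p_l(\bd H^{(j)}),\qquad \bd H^{(j)}=\bd V_j^*\bd A_j^*\bd A_j\bd V_j,
\end{equation}
with independent Haar matrices $\bd V_j$. The $Y_l$ are almost surely distinct when $\delta>0$. To see this, take $j$ with $d_j>0$. Then $Y_l-Y_{l'}$ is analytic in $\bd V_j$, and the choices of $\bd V_j$ that make $\bd H^{(j)}$ diagonal show that it is nonconstant on each component of the group.

Part (a) of the first lemma is the Weyl symmetry of Harish-Chandra's Abel transform. Part (b) is essentially contained in Dedieu and Shub (2003) and in Kieburg and K\"osters (2016).

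\begin{lemma}\label{sym}
(a) For every permutation $\pi$ and measurable $\phi\ge0$,
\begin{equation}\label{gibbs}
\E\phi(Y_1,\dots,Y_n)=\E\Big[\phi(Y_{\pi(1)},\dots,Y_{\pi(n)})\,e^{-\theta\sum_ll(Y_{\pi(l)}-Y_l)}\Big].
\end{equation}
Thus, given $\mathcal Y$, an arrangement $y$ of its elements has probability proportional to $\exp(-\theta\sum_lly_l)$.

(b) If $\beta=2$, the multiset $\{\log|z_i|^2\}$ has the law of $\mathcal Y$.
\end{lemma}

\noindent{\it Proof.} Multiply $\bd X$ by an independent isotropic matrix that has a bounded density and singular values in $[1-\varepsilon,1+\varepsilon]$. Both assertions pass to the limit $\varepsilon\to0$. So we may assume that $\bd X$ has a bounded isotropic density $\Psi$, supported on a compact set of invertible matrices.

For square blocks $\bd D_1,\dots,\bd D_t$, let $\hat\Psi(\bd D_1,\dots,\bd D_t)$ be the integral of $\Psi$ over the block upper triangular matrices with this diagonal. It depends only on the singular values of each block. Write $h$ for $\hat\Psi$ when all blocks are $1\times1$. The matrices $\big(\begin{smallmatrix}a&t\\0&b\end{smallmatrix}\big)$ and $\big(\begin{smallmatrix}b&t\\0&a\end{smallmatrix}\big)$ have the same singular values. Hence $h$ is invariant under adjacent transpositions, and so it is symmetric.

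By the Jacobian of the QR decomposition, $(R_{ll})$ has density proportional to $h(r)\prod_lr_l^{\beta(n-l+1)-1}$. This gives (a). For $\beta=2$, the Schur decomposition shows that the eigenvalues have density proportional to $h(|z_1|,\dots,|z_n|)\prod_{i<k}|z_i-z_k|^2$. Integrating out the arguments gives a multiple of $h(r)\sum_\pi\prod_lr_{\pi(l)}^{2(n-l)+1}$, which proves (b). \hfill$\blacksquare$

\vspace{8pt}
A cyclic permutation in \eqref{gibbs} gives $\E\phi(Y_l,S_l)=\E[\phi(Y_1,S_l)e^{\theta(S_l-lY_1)}]$. Therefore
\begin{equation}\label{two}
\E e^{\theta(lY_l-S_l)}=1,\qquad \E e^{\theta lY_l}=\E e^{\theta S_l}.
\end{equation}

Part (b) fails for real matrices, where some of the $Y_l$ have to be averaged in pairs. A \emph{matching} of a finite set is a possibly empty family of disjoint pairs of its elements. For a function $f$ and a symmetric function $g$, define
\[
\Omega_{uv}(y)=I(y_u>y_v)f(y_u)f(y_v)+\big(I(u<v)-I(y_u>y_v)\big)g(y_u,y_v)
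\]
for odd $u\le n$ and even $v\le n$. If $n$ is odd, add the column $\Omega_{u,n+1}=f(y_u)$. The next proof uses the real Schur decomposition as in Edelman (1997) and Forrester and Ipsen (2016), and a sum over signs as in Bornemann and La Croix (2015).

\begin{lemma}\label{real}
Let $\beta=1$. On the matchings $\mathcal M$ of any set $\mathcal S$ of $n$ distinct real numbers there is a probability distribution $P_{\mathcal S}$ with the following properties.

(a) For all $f$ and $g$,
\begin{equation}\label{gen}
\sum_{\mathcal M}P_{\mathcal S}(\mathcal M)\prod_{t\ \rm unpaired}f(t)\prod_{\{t,t'\}\in\mathcal M}g(t,t')=\langle\det\Omega(y)\rangle ,
\end{equation}
where $\langle\cdot\rangle$ averages over the arrangements $y$ of $\mathcal S$ with weights $\exp(-\frac12\sum_lly_l)$.

(b) Draw $\mathcal M$ from $P_{\mathcal Y}$ and replace both members of each pair by their mean. The resulting multiset has the law of $\{\log|z_i|^2\}$.
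\end{lemma}

\noindent{\it Proof.} We keep the notation of the last proof and first assume that $\bd X$ has a density $\Psi$. Let $\nu_n$ be the volume of $O(n)$ for the form $\bigwedge_{i>k}(\bd Q^Td\bd Q)_{ik}$, so that $\nu_1=2$ and $\nu_2=4\pi$. The density of $(R_{ll})$ is $\nu_nh(r)\prod_lr_l^{n-l}$. For block sizes $n_1,\dots,n_t$ and a function $\phi$ of the spectra of the blocks, the Jacobian of the real Schur decomposition gives
\begin{equation}\label{schur}
\E\sum_{\rm flags}\phi=\frac{\nu_n}{\nu_{n_1}\cdots\nu_{n_t}}\int\phi\,|\mathcal R|\,\hat\Psi\;d\bd D_1\cdots d\bd D_t .
\end{equation}
The sum is over the $\bd X$-invariant flags with these block sizes. The factor $\mathcal R$ is the product of $\lambda-\lambda'$ over all eigenvalues $\lambda,\lambda'$ with $\lambda$ in an earlier block than $\lambda'$. It arises as the determinant of the maps $\Theta\mapsto\Theta\bd D_i-\bd D_k\Theta$, $i<k$.

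\emph{Step 1: one $2\times2$ block.} Let $\Psi_2$ be an isotropic density on $2\times2$ matrices, and let $h_2(a,b)$ be its function $h$. For $\bd D$ with eigenvalues $\lambda,\lambda'$, put $\chi_l=(\lambda^l-\lambda'^l)/(\lambda-\lambda')$. We integrate $\chi_l\,\phi(|\det\bd D|)\Psi_2(\bd D)$ over the matrices with nonreal eigenvalues. For even $l$ the integral vanishes, by the symmetry $\bd D\mapsto-\bd D$.

Let $l$ be odd. Then $\chi_l$ is the trace of $\bd D$ on homogeneous polynomials of degree $l-1$. Averaging over rotations projects onto the polynomial $\|\bd w\|^{l-1}$. So the mean of $\chi_l(\bd Q\bd D)$ over rotations $\bd Q$ is the mean of $\|\bd D\bd w\|^{l-1}$ over the unit circle. The integral over all $\bd D$ is therefore
\[
4\pi\iint_{a,b>0} a^l\phi(ab)h_2(a,b)\,da\,db .
\]
By \eqref{schur}, the matrices with real eigenvalues contribute
\[
\pi\iint_{|\lambda|>|\lambda'|}\sgn(\lambda)(\lambda^l-\lambda'^l)\,\phi\,h_2\,d\lambda\,d\lambda'
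=4\pi\iint_{a>b>0}a^l\phi(ab)h_2\,da\,db .
\]
Hence those with nonreal eigenvalues contribute $4\pi\iint_{a>b>0}b^l\phi(ab)h_2\,da\,db$.

For $a>b$ put $\varrho=\sqrt{b/a}$, and define a probability measure on $(0,\pi)$ by
\[
\kappa_{ab}(d\vartheta)=\frac2\pi\sum_{l\ \rm odd}\varrho^{l-1}\sin l\vartheta\,\sin\vartheta\,d\vartheta
=\frac2\pi\,\frac{(1+\varrho^2)\sin^2\vartheta}{|1-\varrho^2e^{2i\vartheta}|^2}\,d\vartheta .
\]
With $\lambda=\sqrt{ab}\,e^{i\vartheta}$ and integers $\alpha>\alpha'\ge0$, it satisfies
\begin{equation}\label{pair}
b\int\frac{\lambda^\alpha\bar\lambda^{\alpha'}-\lambda^{\alpha'}\bar\lambda^\alpha}{\lambda-\bar\lambda}\,d\kappa_{ab}
=b^\alpha a^{\alpha'}I(\alpha-\alpha'\text{ is odd}).
\end{equation}
The functions $\sin l\vartheta/\sin\vartheta$ span the polynomials in $\cos\vartheta$. Comparing with the case $\alpha'=0$, we find that the nonreal eigenvalue in the upper half plane is distributed as $\sqrt{ab}\,e^{i\vartheta}$ under the measure $4\pi b\,h_2(a,b)\kappa_{ab}(d\vartheta)\,da\,db$ on $\{a>b\}$.

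\emph{Step 2: nonnegative weights.} A matrix with $t$ distinct conjugate pairs and $k$ distinct real eigenvalues has $t!\,k!$ invariant flags that list the pairs first and then the real eigenvalues. Apply \eqref{schur}, and then Step 1 to each $2\times2$ block. Sort all the numbers $a,b$ and the moduli of the real eigenvalues into $r_1>\dots>r_n$. The pairs $\{a,b\}$ form a matching $\mathcal M$ of these numbers. The moduli of the eigenvalues are the unpaired $r_i$ together with two copies of each $\sqrt{ab}$, and $(r,\mathcal M)$ has density $\nu_nh(r)w(\mathcal M)$, where
\[
w(\mathcal M)=2^{-k}\sum_{\epsilon\in\{\pm1\}^k}\int|\mathcal R|\prod_{\{a>b\}\in\mathcal M}b\,\kappa_{ab}(d\vartheta)\ \ge0 .
\]
Here $\epsilon_i$ is the sign of the real eigenvalue with the $i$th largest modulus.

\emph{Step 3: evaluation.} List the real eigenvalues by decreasing modulus. Then $|\mathcal R|$ equals $\prod_i\epsilon_i^{k-i}$ times the Vandermonde determinant $\det[\lambda_i^{n-l}]$, divided by the product of $\lambda-\bar\lambda$ over the pairs. Expand the determinant, use \eqref{pair}, and sum over $\epsilon$. This gives
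\[
w(\mathcal M)=\sum_\pi e(\pi,\mathcal M)\prod_lr_{\pi(l)}^{n-l},
\]
where $\pi$ puts $r_{\pi(l)}$ in position $l$. The coefficient $e(\pi,\mathcal M)$ vanishes unless two conditions hold:
\begin{itemize}
\item each pair occupies positions of opposite parity, with its smaller member first;
\item the $i$th largest unpaired number occupies a position with the parity of $i$.
\end{itemize}
In that case $e(\pi,\mathcal M)$ is the sign of the following list of positions: each pair in increasing order, followed by the positions of the unpaired numbers from largest to smallest.

We claim that $e(\pi,\mathcal M)$ is also the coefficient of $\prod f\prod g$, formed according to $\mathcal M$, in $\det\Omega(y)$ with $y_l=\log r_{\pi(l)}^2$. For odd $n$ we regard position $n+1$ as holding an unpaired value $-\infty$ with $f(-\infty)=1$. We have $\det\Omega=\sum\sgn(u_1,v_1,u_2,v_2,\dots)\prod_i\Omega_{u_iv_i}$, summed over the perfect matchings of odd with even positions. The factor $I(u<v)-I(y_u>y_v)$ vanishes unless the smaller value comes first, and it then equals the sign needed to put $u,v$ in increasing order. The unpaired positions contribute $\det[I(y_u>y_v)]$. With rows and columns sorted by decreasing value, this staircase matrix has determinant $1$ if the positions alternate odd, even, odd, and so on, and $0$ otherwise. This proves the claim.

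For $f=g=1$ we have $\det\Omega=\det[I(u<v)]=1$. Hence $\sum_{\mathcal M}w(\mathcal M)=\sum_\pi\prod_lr_{\pi(l)}^{n-l}$. Let $P_{\mathcal S}$ be $w$ divided by this sum, for $\mathcal S=\{\log r_i^2\}$. Then (a) holds, and $r$ has the law of the sorted diagonal of $\bd R$, which gives (b). Each $w(\mathcal M)$ is a polynomial in $r$, so the law of the averaged multiset is continuous on $\{r_1\ge\dots\ge r_n>0\}$. The approximation used in Lemma~\ref{sym} therefore removes the density assumption. \hfill$\blacksquare$

\vspace{8pt}
From now on we realize the moduli on the same probability space as $Y$, through these two lemmas. For $\beta=1$, take $f=1$ in \eqref{gen} and replace $g$ by $1+tg$. Then $\Omega_{uv}=I(u<v)+tJ_{uv}$, where
\[
J_{uv}=\big(I(u<v)-I(y_u>y_v)\big)g(y_u,y_v),
\]
and $J_{uv}=0$ if an index exceeds $n$. Subtracting consecutive rows gives
\begin{equation}\label{fred}
\E\Big[\prod_{\mathcal M}(1+tg)\Big|\mathcal Y\Big]
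=\E\Big[\det\big[I(v=v')+t(J_{v-1,v'}-J_{v+1,v'})\big]_{v,v'\ \rm even}\Big|\mathcal Y\Big],
\end{equation}
with $J$ evaluated at $y=Y$. The linear term in $t$ is
\begin{equation}\label{ascent}
\E\Big[\sum_{\mathcal M}g\Big|\mathcal Y\Big]=\E\Big[\sum_{l<n}I(Y_l<Y_{l+1})g(Y_l,Y_{l+1})\Big|\mathcal Y\Big].
\end{equation}
Let $L$ be the index of the largest $Y_l$. By \eqref{ascent}, the maximum is paired with probability $P(L\ne1)$, and after averaging it has the law of
\begin{equation}\label{top}
\tfrac12\big(Y_L+Y_{\max(L-1,1)}\big).
\end{equation}

Next put $\bd B^{(j)}=\bd H^{(j)}-\bd I$ and
\[
\xi_l=\sum_jB^{(j)}_{ll},\qquad T_k=\xi_1+\dots+\xi_k,\qquad Z_k=\sum_j\|\bd B^{(j)}_{[k]}\|^2 .
\]
The $\xi_l$ are exchangeable. Let $\mathcal F_q$ be generated by the first $q$ columns of all the $\bd V_j$.

\begin{lemma}\label{mom}
(a) $\E\bd B^{(j)}=0$ and $\|B^{(j)}_{ab}\|_p\le C_pd_j$. Moreover
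\[
\E(B_{11}^{(j)})^2=\frac{nd_j^2}{\theta n+1}=-(n-1)\E B^{(j)}_{11}B^{(j)}_{22},\qquad
\E|B^{(j)}_{12}|^2=\frac{\theta n^2d_j^2}{(n-1)(\theta n+1)} .
\]

(b) $\E e^{sT_k}\le\exp(2s^2k\delta^2)$ for $|s|\le1/(4\delta)$ and $k\le n$.

(c) $Y_l\le\xi_l$ for all $l$, and $T_k-S_k\le Z_k$ whenever $Z_k\le1/4$.

(d) For $q\le n$ there are, on an extended probability space, independent $\Xi_1,\dots,\Xi_q$ with $\|\xi_a-\Xi_a\|_p\le C_{p,q}\,\delta n^{-1/2}$. Each is distributed as $\sum c_{ji}|g_{ji}|^2$, with i.i.d.\ standard real ($\beta=1$) or complex ($\beta=2$) normal $g_{ji}$.

(e) If $n\ge2q$ and $a,b>q$, then $\E(|B^{(j)}_{ab}|^2\,|\,\mathcal F_q)\le C_qd_j^2$.
\end{lemma}

\noindent{\it Proof.} Fix $j$. We may assume $\bd A_j^*\bd A_j-\bd I=n\bd C$ with $\bd C=\operatorname{diag}(c_{j1},\dots,c_{jn})$. Realize the first $k$ columns $\bd V$ of $\bd V_j$ through the polar decomposition $\bd G=\sqrt n\,\bd V\bd P$ of an $n\times k$ standard Gaussian matrix. Then $\bd P$ is independent of $\bd V$, $\E\bd P^2=\bd I$, and
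\begin{equation}\label{polar}
\bd G^*\bd C\bd G=\bd P\bd B^{(j)}_{[k]}\bd P .
\end{equation}
So $\Tr\bd B^{(j)}_{[k]}=\E(\Tr\bd G^*\bd C\bd G\,|\,\bd V)$. For $|s|d_j\le1/4$, Jensen's inequality and $\sum_ic_{ji}=0$ give
\[
\E\exp(s\Tr\bd B^{(j)}_{[k]})\le\prod_i(1-sc_{ji}/\theta)^{-\theta k}\le\exp(2s^2kd_j^2).
\]
This proves (b) and the $L^p$ bound for diagonal entries. Polarization extends that bound to the other entries. The value of $\E(B_{11}^{(j)})^2$ is a Dirichlet variance. The other two moments follow from $\Tr\bd B^{(j)}=0$ and $\|\bd B^{(j)}\|=nd_j$.

Part (c) follows from $p_l(\bd H)\le H_{ll}$, from $\log(1+t)\le t$, and from $t-\log(1+t)\le t^2$ for $|t|\le1/2$.

For (d), take $k=q$ and let $\Xi_a$ be the sum over $j$ of $(\bd G^*\bd C\bd G)_{aa}$. The $L^p$ norm of $\|\bd P-\bd I\|\le\|\bd P^2-\bd I\|$ is $O(n^{-1/2})$. By \eqref{polar}, $\xi_a-\Xi_a$ is a sum over $j$ of independent centered terms with $L^p$ norms $O(d_jn^{-1/2})$. The Marcinkiewicz--Zygmund inequality gives (d).

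Given $\mathcal F_q$, the lower right block $\bd B'$ of $\bd B^{(j)}$ of order $n-q$ is a Haar conjugate of a fixed matrix. It satisfies $\|\bd B'\|\le nd_j$ and $|\Tr\bd B'|=|\Tr\bd B^{(j)}_{[q]}|\le\sqrt q\,nd_j$. So its diagonal entries have conditional second moments at most $(q+2)n^2d_j^2/(n-q)^2$. Polarization gives (e). \hfill$\blacksquare$

\begin{lemma}\label{tail}
Assume $\delta\to0$ and $n\delta\to\infty$. Then $b_n\to0$, $\delta=o(b_n)$, $a_n=o(b_n)$ and $\delta^{4/3}=o(a_n)$. Moreover $P(\Xi>b_n+a_ny)\sim b_ne^{-y}$, locally uniformly in $y$.
\end{lemma}

\noindent{\it Proof.} Chebyshev's inequality gives $b_n^3\le\delta^2$, so $b_n\to0$. Index the $c_{ji}$ by one letter and let $\Lambda(t)=\log\E e^{t\Xi}=-\sum_i\log(1-tc_i)$. Since $0<1-tc_i\le1+t/n$ for $0<t<1/\max c_i$,
\begin{equation}\label{phi}
\min\Big(t\sqrt{\Lambda''(t)},\ \frac{\Lambda'(t)}\delta\Big)\ge\Big(\frac1{t\delta}+\frac1{n\delta}\Big)^{-1}.
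\end{equation}
Put $s=1/a_n$, so that $\Lambda'(s)=b_n$. Put also $u_i=sc_i/(1-sc_i)$ and
\[
w^2=s^2\Lambda''(s)=\sum_iu_i^2,\qquad \mathcal I=sb_n-\Lambda(s)=\sum_i\big(u_i-\log(1+u_i)\big).
\]

Tilt the law of $\Xi$ by $e^{s\Xi}$, and let $\varphi$ be the tilted density, standardized to mean $0$ and variance $1$. It is log-concave, being a convolution of log-concave densities. Every such density satisfies $\varphi\le1$, $\varphi(0)\ge c$, and $|\log\varphi(t)-\log\varphi(0)|\le C|t|$ for $|t|\le c$, with absolute constants (Lov\'asz and Vempala, 2007, Section 5). Undoing the tilt gives
\begin{equation}\label{tilt}
P(\Xi>b_n+a_ny)=\frac{e^{-\mathcal I}}w\int_y^\infty e^{-t}\varphi(t/w)\,dt .
\end{equation}
At $y=0$ this shows $ce^{-\mathcal I-w}\le b_n\le e^{-\mathcal I}$.

Suppose $w$ is bounded along a subsequence. By \eqref{phi}, $s\delta$ is bounded, so $s/n\to0$ and eventually all $u_i\ge-1/2$. Then $\mathcal I\le w^2$, which contradicts $b_n\to0$. Hence $w\to\infty$, and the right side of \eqref{tilt} is asymptotic to $e^{-\mathcal I}\varphi(0)e^{-y}/w$. This proves the last assertion.

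Since $\sum c_i=0$, we have $b_n/a_n=\sum u_i^2/(1+u_i)\ge w^2/(1+w)\to\infty$. It follows that $b_n/\delta\to\infty$ along any subsequence where $s\delta$ is bounded. Where $s\delta\to\infty$, the same follows from \eqref{phi}. Finally, \eqref{phi} gives $t^2\Lambda''(t)\ge25$ for $t\ge10/\delta$ and large $n$. Therefore
\[
25\log(s\delta/10)\le\int_0^st\Lambda''(t)\,dt=\mathcal I\le|\log b_n|\le|\log\delta| ,
\]
and $a_n\ge\delta^{26/25}/10$. \hfill$\blacksquare$

\vspace{8pt}
The last lemma moves a rare event from arbitrary positions to the first ones. Keep the assumptions of Lemma~\ref{tail}. Fix $y\in\mathbb R$ and $r\ge1$, and put $x=b_n+a_ny$ and $q=r/\theta$. For $t\in\mathbb R^q$ and $b\le r$, let $\bar t_b=t_b$ if $\beta=2$, and $\bar t_b=(t_{2b-1}+t_{2b})/2$ if $\beta=1$. Define
\[
\mathcal E=\{\bar Y_1>x,\dots,\bar Y_r>x\}\in\mathcal F_q,\qquad P^*=P(\,\cdot\,|\,\mathcal E).
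\]
For both values of $\beta$, the variables $\bar\Xi_1,\dots,\bar\Xi_r$ are independent copies of $\Xi$. By Lemma~\ref{mom}(a), (c), (d) and Markov's inequality,
\[
P\big(\max_{a\le q}|Y_a-\Xi_a|>\delta^{4/3}\big)=O(\delta^p)\quad\text{for every }p .
\]
Lemma~\ref{tail} now gives $P(\mathcal E)\sim x^re^{-ry}$ and $P^*(\bar Y_b>x+ta_n)\to e^{-t}$ for $t\ge0$. Thus $\bar Y_b/x\to1$ in $P^*$-probability. For fixed $K$, uniformly in $0\le v_b\le K/x$, we obtain
\begin{equation}\label{front}
\E\big[I(\mathcal E)e^{-\sum_bv_b\bar Y_b}\big]=x^r\big(e^{-ry-x\sum_bv_b}+o(1)\big).
\end{equation}

\begin{lemma}\label{move}
Let $l_1,\dots,l_q\le n$ be distinct, and let $\phi:\mathbb R^q\to[-1,1]$ vanish unless all $\bar t_b>x$. If $\beta=1$, assume for each $b$ that either $|l_{2b-1}-l_{2b}|=1$, or $\phi$ vanishes unless $(l_{2b-1}-l_{2b})(t_{2b-1}-t_{2b})\ge0$. Then, for large $n$,
\begin{equation}\label{dom}
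|\E\phi(Y_{l_1},\dots,Y_{l_q})|\le Cx^r\exp\Big(-\frac x4\sum_al_a\Big).
\end{equation}
If in addition $l_a\le K/x$ and $|l_a'-l_a|\le1$ for all $a$, then
\begin{equation}\label{asy}
\E\phi(Y_{l_1},\dots,Y_{l_q})=\E\big[\phi(Y_1,\dots,Y_q)e^{-\theta\sum_al_a'Y_a}\big]+o(x^r).
\end{equation}
Both estimates are uniform in $\phi$ and in the indices.
\end{lemma}

\noindent{\it Proof.} Let $k_a$ be the number of indices below $l_a$ that are not among $l_1,\dots,l_q$. Apply \eqref{gibbs} to the arrangement that puts $Y_a$ in position $l_a$ for $a\le q$ and keeps the other values in order. This gives
\begin{equation}\label{exact}
\E\phi(Y_{l_1},\dots,Y_{l_q})=P(\mathcal E)\,\E^*\big[\phi(Y_1,\dots,Y_q)e^{-\theta\sum_al_aY_a}e^{\theta\Delta}\big],
\end{equation}
where $\Delta=\sum_aaY_a+\sum_a(S_{q+k_a}-S_q)$.

Let $\zeta=\sum_{a\le q}|\xi_a|$. On $\mathcal E$ we have $|Y_a|\le\zeta$ for $a\le q$, because $Y_a\le\xi_a$ and $\bar Y_b>0$. The hypotheses and the identity $lt+l't'=\frac12(l+l')(t+t')+\frac12(l-l')(t-t')$ show that $\sum l_aY_a\ge x\sum l_a-q\zeta$ wherever $\phi\ne0$. So the integrand in \eqref{exact} is at most $e^{-\theta x\sum l_a}\mathcal D$ in absolute value, where
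\[
\mathcal D=\exp\Big(C\zeta+\theta\sum_aT_{q+k_a}\Big).
\]
Take $p=|\log\delta|$. Since $P(\mathcal E)\ge c\delta^r$, H\"older's inequality and Lemma~\ref{mom}(b) give
\[
\E^*\mathcal D^2\le P(\mathcal E)^{-1/p}\|\mathcal D\|_{2p}^2\le C\exp\Big(Cp\delta^2\sum_al_a\Big).
\]
As $p\delta^2=o(x)$, this proves \eqref{dom}.

When all $l_a\le K/x$, the same estimate shows that $\mathcal D$ and $e^{C\zeta}$ are bounded in $L^2(P^*)$. For \eqref{asy} it therefore suffices to show that $\zeta\to0$ and $S_k\to0$ in $P^*$-probability, for any sequence $k\le q+K/x$. Note that $k\delta\to0$, since $\delta=o(x)$.

Lemma~\ref{mom}(b) with $s=\pm\delta^{-1/2}$ gives $P(|T_k|>\varepsilon)\le Ce^{-\varepsilon/\sqrt\delta}=o(P(\mathcal E))$. The same bound holds for each $\xi_a$. By Lemma~\ref{mom}(c), it remains to treat $Z_k$. Write $Z_k=Z'+Z''$, where $Z'$ collects the entries in the first $q$ rows or columns. For every fixed $p$ we have $\|Z'\|_p\le C_pk\delta^2=o(\delta)$, so $P^*(Z'>\varepsilon)\to0$. Lemma~\ref{mom}(e) gives $\E^*Z''\le Ck^2\delta^2\to0$. \hfill$\blacksquare$

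\vspace{10pt}
\noindent{\it Proof of Theorem~\ref{thm1}.} We use factorial moments. Note that $x\to0$ and $nx\to\infty$.

Let $\beta=2$. By Lemma~\ref{sym}(b),
\[
\E\binom{N_n(y)}r=\sum_{l_1<\dots<l_r}P(Y_{l_1}>x,\dots,Y_{l_r}>x).
\]
By \eqref{dom}, the terms with $l_r>K/x$ contribute $O(e^{-K/4})$. By \eqref{asy} and \eqref{front}, the others form a Riemann sum up to an error $o(1)$. Letting $n\to\infty$ and then $K\to\infty$ gives the limit $e^{-ry}/r!$, as required.

Let $\beta=1$. Then $N_n(y)=2N'+N''$, where $N'$ counts the pairs with mean above $x$ and $N''$ counts the unpaired values above $x$. Take $g(t,t')=I(t+t'>2x)$ in \eqref{fred}. The coefficient of degree $r$ gives
\[
\E\binom{N'}r=\sum_{\substack{v_1<\dots<v_r\le n\\ v_b\ \rm even}}\ \sum_{\epsilon\in\{\pm1\}^r}\sum_{\pi}\sgn(\pi)\,
\E\prod_{b=1}^r\epsilon_bJ_{v_b-\epsilon_b,\,v_{\pi(b)}},
\]
where $\pi$ runs over the permutations of $\{1,\dots,r\}$. We discard those $\epsilon$ for which two of the $v_b-\epsilon_b$ coincide or one exceeds $n$, since the sum over $\pi$ then vanishes. Each remaining expectation is covered by Lemma~\ref{move}, with $(l_{2b-1},l_{2b})=(v_b-\epsilon_b,v_{\pi(b)})$.

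By \eqref{dom}, the terms with $v_r>K/x$ contribute $O(e^{-K/4})$, and those with some $v_{b+1}=v_b+2$ contribute $O(x)$. To the other terms apply \eqref{asy} with $(l'_{2b-1},l'_{2b})=(v_b,v_{\pi(b)})$. The exponential weight is then free of $\epsilon$, and
\[
\sum_{\epsilon_b=\pm1}\epsilon_b\big(I(v_b-\epsilon_b<v_{\pi(b)})-I(Y_{2b-1}>Y_{2b})\big)=I(\pi(b)=b).
\]
So only the identity permutation survives. The sum over $\epsilon$ and $\pi$ equals the left side of \eqref{front} plus $o(x^r)$. Since the $v_b$ are even, the Riemann sum now tends to $(e^{-y}/2)^r/r!$. Hence $N'$ is asymptotically Poisson with mean $e^{-y}/2$.

It remains to show that $\E N''\to0$. Subtract the paired values from all values above $x$, using \eqref{ascent}:
\[
\E N''=P(Y_1>x)+\sum_{l<n}\big[P(Y_l>Y_{l+1}>x)-P(Y_{l+1}>Y_l>x)\big].
\]
The first term is at most $P(\xi_1>x)\le C\delta^2/x^2\to0$. By \eqref{gibbs}, the bracket equals
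\[
\E\big[I(Y_l>Y_{l+1}>x)(1-e^{-(Y_l-Y_{l+1})/2})\big]\le\E\phi(Y_l,Y_{l+1}),
\]
where $\phi(t_1,t_2)=\min\{1,(\bar t_1-x)^+\}$. Apply Lemma~\ref{move} with $r=1$ and $l_1'=l_2'=l$. The last expectation is at most $Cxe^{-xl/2}$. It is $o(x)$ uniformly for $l\le K/x$, because $\bar Y_1-x\to0$ in $P^*$-probability. So the sum over $l$ tends to zero. \hfill$\blacksquare$

\vspace{10pt}
\noindent{\it Proof of Corollary~\ref{cor}.} We use the notation of Lemma~\ref{tail} and put $\ell=|\log\delta|$. For $t\le2\sqrt\ell/\delta$ we have $t\max|c_i|=o(1/\ell)$, so $\Lambda''(t)=\delta^2(1+o(1/\ell))$. Since $\mathcal I\le\ell$, the point $s$ lies in this range. With $u=s\delta$ we get
\[
b_n=\delta u(1+o(1/\ell)),\qquad \mathcal I=u^2/2+o(1),\qquad w\sim u .
\]
The standardized tilted law is asymptotically normal by Lyapunov's theorem. Equicontinuity at $0$ then gives $\varphi(0)\to(2\pi)^{-1/2}$. Thus \eqref{tilt} at $y=0$ reads $\delta u\sim e^{-u^2/2}/(u\sqrt{2\pi})$, and so $u^2=\gamma_n+o(1)$. Consequently $a_n\sim\delta/\sqrt{\gamma_n}$ and $b_n=\delta\sqrt{\gamma_n}+o(a_n)$. The limit follows from Theorem~\ref{thm1}, since $e^{x/2}=1+x/2+o(a_n)$. In the special case stated, $\delta\asymp n^{-1/2}$ and $\max|c_{1i}|=O(1/n)$. \hfill$\blacksquare$

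\vspace{10pt}
\noindent{\it Proof of Theorem~\ref{thm2}.} \emph{Step 1: $(Y_1,\dots,Y_k)\td(W_1,\dots,W_k)$ in $[-\infty,\infty)^k$.}
For fixed $j$, the bound $|c_{ji}|\le1/i$ shows that $(c_{ji})_i\to(\omega_{ji})_i$ in $\ell^2$. In \eqref{polar}, $\bd P\to\bd I$ in probability, and $\bd G^*\bd C\bd G=\sum_ic_{ji}(\bd g_i\bd g_i^*-\bd I)$ with independent standard Gaussian $k$-vectors $\bd g_i$. Hence $\bd H^{(j)}_{[k]}\td(\bd K_j)_{[k]}$. The map $p_l$ is almost surely continuous at the limit. Indeed, either $(\bd K_j)_{[l]}$ is nonsingular, or $p_l(\bd K_j)=0$, and $p_l$ is nonnegative and upper semicontinuous.

For the factors $j>j_0$ we have $\sum_{j>j_0}d_j^3\le\delta^3/\sqrt{j_0}$. We use the expansion
\[
\log\det(\bd I+\bd B)=\Tr\bd B-\tfrac12\|\bd B\|^2+O(\|\bd B\|^3),\qquad\|\bd B\|\le1/2 .
\]
Let $n\to\infty$ and then $j_0\to\infty$, so that $\sum_{j>j_0}d_j^2\to\tau$. By Lemma~\ref{mom}(a), the expansion applies to all $\bd B^{(j)}_{[l]}$ with $j>j_0$ and $l\le k$, with probability tending to one, and the cubic errors are negligible. The sum of the $\|\bd B^{(j)}_{[l]}\|^2$ tends to $\tau(l/\theta+l(l-1))$ in probability. By Lyapunov's theorem, the sums of the $B^{(j)}_{ll}$ tend to independent $N(0,\tau/\theta)$ variables. Taking differences in $l$ gives the first two terms of $W_l$. The same expansion, applied to $\bd K_j-\bd I$, shows that the series defining $W_l$ converges almost surely, apart from finitely many terms that may equal $-\infty$. With \eqref{add}, this completes Step 1.

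\emph{Step 2: for each $x>x_*$ there are $c,C$ such that, for all large $n$,}
\begin{equation}\label{geo}
P(Y_l>x)\le Ce^{-cl},\qquad l\le n .
\end{equation}
Let $\alpha_k=k^{-1}\log\E e^{S_k}=k^{-1}\sum_j\log\E\det\bd H^{(j)}_{[k]}$. By \eqref{two} and Jensen's inequality, $P(Y_l>x)\le e^{-\theta l(x-\alpha_l)}$. We have $\E\det\bd H^{(j)}_{[k]}=e_k(s_{j1}^2,\dots,s_{jn}^2)/\binom nk$, where $e_k$ is the elementary symmetric polynomial. By Maclaurin's inequalities, the contribution of each $j$ to $\alpha_k$ is nonpositive and nonincreasing in $k$. So it suffices to find one $k$ with $\limsup_n\alpha_k<x$.

Suppose $\tau>0$. By Lemma~\ref{mom}(a), $\E\det\bd H^{(j)}_{[k]}=1-\binom k2\frac n{n-1}d_j^2+O_k(d_j^3)$. Summing over $j>j_0$ gives $\limsup_n\alpha_k\le-(k-1)\tau/2$, which is enough.

Suppose $\tau=0$. Fix $j$ and $\omega>\omega_{j0}$, and choose $i_0$ with $1-\sum_{1\le i\le i_0}\omega_{ji}<\omega$. For large $n$ and all $t>0$, we have $\prod_i(1+ts_{ji}^2/n)\le(1+t)^{i_0}e^{\omega t}$. Hence
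\[
\limsup_n\E\det\bd H^{(j)}_{[k]}\le k!\,t^{-k}(1+t)^{i_0}e^{\omega t}.
\]
With $t=k/\omega$, the $k$th root of the right side tends to $\omega$. Using finitely many $j$ at a time, we get $\lim_k\limsup_n\alpha_k\le x_*$. This proves \eqref{geo}.

\emph{Step 3: conclusion.} If $x_*>-\infty$, then $\tau=0$ and $\bd K_j\ge\omega_{j0}\bd I$ give $W_l\ge x_*$ for all $l$. In all cases $W_1>x_*$ almost surely, because $\lim\delta_n>0$. For $\beta=2$, the theorem now follows from Lemma~\ref{sym}(b) and Steps 1 and 2.

Let $\beta=1$. Steps 1 and 2 show that $L$ and $Y_L$ are tight. By \eqref{gibbs}, $P(L\ge2,\,Y_L-Y_{L-1}>t)\le e^{-t/2}$. Now $\log M_n^2$ is at most $Y_L$ and stochastically at least \eqref{top}. So it is tight, and $P(\log M_n^2\le x)\to0$ for $x<x_*$.

Fix $x>x_*$ and write $D_k=D_k(Y;x)$. With $f(t)=I(t\le x)$ and $g(t,t')=I(t+t'\le2x)$ we have $\det\Omega=D_n$. Hence $P(\log M_n^2\le x)=\E D_n$. The vector $(Y_1,\dots,Y_k)$ also obeys \eqref{gibbs}. By Lemma~\ref{real}(a) in dimension $k$,
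\begin{equation}\label{prob}
0\le\E\big(D_k\,\big|\,\{Y_1,\dots,Y_k\}\big)\le1 .
\end{equation}

Let $\ell$ be the last index with $Y_\ell>x$, or $0$ if there is none. Let $h_k$ count the $l\le k$ with $Y_l>x$. If $k'$ is even and $\ell\le k'\le k$, then $D_k=D_{k'}$, because the matrix is block triangular with a unitriangular second block. Also, outside $h_k$ rows and columns the matrix agrees with $[I(u<v)]$, whose minors are $0$ or $1$. Expanding along those rows and columns gives $|D_k|\le(\ell+1)^{h_k}$.

The event $\{h_k>h\}$ is determined by $\{Y_1,\dots,Y_k\}$, so \eqref{prob} gives $0\le\E[D_kI(h_k>h)]\le P(\ell>h)$. For even $k\le n$ and every $h$, we conclude that
\[
|\E D_n-\E D_k|\le P(\ell>h)+2\,\E\big[(\ell+1)^hI(\ell>k)\big].
\]
By \eqref{geo}, the right side tends to zero uniformly in large $n$, as $k\to\infty$ and then $h\to\infty$. By Step 1, $\E D_k\to\E D_k(W;x)$ for each $k$, unless $x$ is an atom of some $W_u$ or $(W_u+W_v)/2$. Outside this countable set, $\lim_n\E D_n$ and $\lim_k\E D_{2k}(W;x)$ therefore exist and are equal. \hfill$\blacksquare$

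\vspace{10pt}
\noindent{\it Proof of Theorem~\ref{thm3}.} All constants in this proof are absolute. We have $\log\|\bd X\bd e_1\|^2=Y_1=\sum_j\log H^{(j)}_{11}$, a sum of independent terms. Fix $j$ and omit the superscript.

The entry $H_{11}$ is a convex combination of the variables $n|w_i|^2$, where $\bd w$ is uniform on the unit sphere. By convexity, $\E H_{11}^{-1/4}\le\E(n|w_1|^2)^{-1/4}\le C$. Since $\E H_{11}=1$, all moments of $\log H_{11}$ are bounded. Splitting according to whether $B_{11}\ge-1/2$, and using Lemma~\ref{mom}(a), we get $\E|\log H_{11}|^p\le Cd_j^p$ for $p=2,3$.

The second and fourth moment bounds in Lemma~\ref{mom}(a) give $\E|B_{11}|\ge cd_j$ and $\E|B_{12}|\ge cd_j$. For an independent copy $H_{11}'$, we have
\[
|H_{11}-H_{11}'|\le(H_{11}+H'_{11})\,|\log H_{11}-\log H_{11}'| .
\]
So the Cauchy--Schwarz inequality gives $\Var(\log H_{11})\ge cd_j^2$. This proves the bounds on $\sigma_n$. By the Berry--Esseen theorem, the distribution function of the standardized $Y_1$ is within $C\sum_jd_j^3/\delta^3\le C/\delta$ of $\Phi$.

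In our coupling, $\log M_n^2=Y_1$ unless $L\ne1$ or the maximum is paired. Hence $P(\log M_n^2\ne Y_1)\le2P(L\ne1)$. Both remaining assertions follow once we prove
\begin{equation}\label{L}
P(L\ne1)\le C/\delta^2 .
\end{equation}

Put $\rho^{(j)}_{ab}=|H^{(j)}_{ab}|^2/(H^{(j)}_{aa}H^{(j)}_{bb})\in[0,1]$ and $\Gamma=\sum_j\E\rho^{(j)}_{12}$. Since $\E\rho_{12}\ge(\E|B_{12}|)^2/\E(H_{11}H_{22})\ge cd_j^2$, we have $\Gamma\ge c\delta^2$.

Sz\'asz's inequality (Horn and Johnson, 2013, Section 7.8) states that, for a positive definite $k\times k$ matrix $\bd H$, $(\det\bd H)^{k-1}$ is at most the product of its principal $2\times2$ minors. Together with $\log(1-\rho)\le-\rho$, it gives, for $2\le k\le n$,
\[
\frac{S_k}k\le G_k:=\binom k2^{-1}\sum_{a<b\le k}\ \sum_j\frac12\big(\log H^{(j)}_{aa}+\log H^{(j)}_{bb}-\rho^{(j)}_{ab}\big).
\]
By exchangeability, $(G_k)$ is a reverse martingale. Its mean is $\E Y_1-\Gamma/2$, and $\Var G_2\le C(\delta^2+\Gamma)\le C\Gamma$. By the inequalities of Doob and Chebyshev, outside an event of probability $C/\Gamma$ we have $S_k/k\le Y_1-\Gamma/4$ for all $k\ge2$. In that case, $L=l\ge2$ implies $lY_l-S_l\ge l\Gamma/4$. The first identity in \eqref{two} now gives
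\[
P(L\ne1)\le\frac C\Gamma+\sum_{l\ge2}e^{-\theta l\Gamma/4}\le\frac{C}{\Gamma},
\]
which proves \eqref{L}. \hfill$\blacksquare$

\section*{References}
{\small
\rf Bao, Z., Erd\H os, L. and Schnelli, K. (2019). Local single ring theorem on optimal scale. {\it Ann. Probab.} 47, 1270--1334.
\rf Benaych-Georges, F. (2015). Exponential bounds for the support convergence in the single ring theorem. {\it J. Funct. Anal.} 268, 3492--3507.
\rf Bornemann, F. and La Croix, M. (2015). The singular values of the GOE. {\it Random Matrices Theory Appl.} 4, 1550009.
\rf Chafa\"\i, D., Garc\'\i a-Zelada, D. and Xu, Y. Y. (2025). On the spectral radius of the ratio of Girko matrices. arXiv:2510.18669.
\rf Chang, S., Li, D. and Qi, Y. (2018). Limiting distributions of spectral radii for product of matrices from the spherical ensemble. {\it J. Math. Anal. Appl.} 461, 1165--1176.
\rf Cipolloni, G., Erd\H os, L. and Xu, Y. (2023). Universality of extremal eigenvalues of large random matrices. arXiv:2312.08325.
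\rf Dedieu, J.-P. and Shub, M. (2003). On random and mean exponents for unitarily invariant probability measures on $GL_n(\mathbb C)$. {\it Ast\'erisque} 287, 1--18.
\rf Edelman, A. (1997). The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law. {\it J. Multivariate Anal.} 60, 203--232.
\rf Feinberg, J. and Zee, A. (1997). Non-Gaussian non-Hermitian random matrix theory: phase transition and addition formalism. {\it Nuclear Phys. B} 501, 643--669.
\rf Forrester, P. J. and Ipsen, J. R. (2016). Real eigenvalue statistics for products of asymmetric real Gaussian matrices. {\it Linear Algebra Appl.} 510, 259--290.
\rf Gui, W. and Qi, Y. (2018). Spectral radii of truncated circular unitary matrices. {\it J. Math. Anal. Appl.} 458, 536--554.
\rf Guionnet, A., Krishnapur, M. and Zeitouni, O. (2011). The single ring theorem. {\it Ann. of Math.} 174, 1189--1217.
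\rf Guionnet, A. and Zeitouni, O. (2012). Support convergence in the single ring theorem. {\it Probab. Theory Related Fields} 154, 661--675.
\rf Horn, R. A. and Johnson, C. R. (2013). {\it Matrix Analysis}, 2nd ed. Cambridge University Press.
\rf Jiang, T. and Qi, Y. (2017). Spectral radii of large non-Hermitian random matrices. {\it J. Theoret. Probab.} 30, 326--364.
\rf Kieburg, M. and K\"osters, H. (2016). Exact relation between singular value and eigenvalue statistics. {\it Random Matrices Theory Appl.} 5, 1650015.
\rf Kostlan, E. (1992). On the spectra of Gaussian matrices. {\it Linear Algebra Appl.} 162--164, 385--388.
\rf Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. {\it Random Structures Algorithms} 30, 307--358.
\rf Ma, Y. and Meng, X. (2026). From Gaussian to Gumbel: extreme eigenvalues of complex Ginibre products with exact rates. arXiv:2604.13134.
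\rf Newman, C. M. (1986). The distribution of Lyapunov exponents: exact results for random matrices. {\it Comm. Math. Phys.} 103, 121--126.
\rf Olshanski, G. and Vershik, A. (1996). Ergodic unitarily invariant measures on the space of infinite Hermitian matrices. {\it Amer. Math. Soc. Transl. Ser. 2} 175, 137--175.
\rf Reddy, N. K. (2019). Equality of Lyapunov and stability exponents for products of isotropic random matrices. {\it Int. Math. Res. Not.} 2019, 606--624.
\rf Rider, B. (2003). A limit theorem at the edge of a non-Hermitian random matrix ensemble. {\it J. Phys. A} 36, 3401--3409.
\rf Rider, B. and Sinclair, C. D. (2014). Extremal laws for the real Ginibre ensemble. {\it Ann. Appl. Probab.} 24, 1621--1651.
\rf Rudelson, M. and Vershynin, R. (2014). Invertibility of random matrices: unitary and orthogonal perturbations. {\it J. Amer. Math. Soc.} 27, 293--338.
\rf Soshnikov, A. (1999). Universality at the edge of the spectrum in Wigner random matrices. {\it Comm. Math. Phys.} 207, 697--733.
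\rf Tracy, C. A. and Widom, H. (1994). Level-spacing distributions and the Airy kernel. {\it Comm. Math. Phys.} 159, 151--174.
\rf Vianna, G. (2026). Hard-edge determinant fields and second-moment universality for random matrix ratios. arXiv:2608.27641.
\par}

\end{document}
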